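# On Tame Functions and ReLU Networks: Depth Exponents and Nearly Parametric Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well ReLU networks approximate and learn a bounded function that is only known to be definable in some o-minimal structure. Such a function may have jumps, cusps and unbounded derivatives. We prove that *(1)* networks with $L$ hidden layers and width $W$ attain $L^1$ error $O(W^{-(L-4)})$ in every dimension; *(2)* if the gradient is bounded away from the singular set, as it is for the indicator of any definable set, the optimal exponent lies between $2L-12$ and $2L$, unless the function is piecewise affine on polyhedra; *(3)* for covariates with bounded density, a single network estimator learns every such function with squared error $n^{-1+o(1)}$, and each rate $n^{-1+\eta}$ is attainable in polynomial time; and *(4)* the factor $n^{o(1)}$ cannot be replaced by any prescribed subpolynomial factor, for any estimator. Earlier fast rates for definable targets required a smooth extension hypothesis, which we remove.

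## 1 Introduction

This paper concerns *tame* functions $f:\Omega\to[0,1]$ on $\Omega=[0,1]^d$, meaning those whose graph is definable in some o-minimal expansion of the real field. Let $\mathcal N_{W,L}$ be the class of ReLU networks with $L$ hidden layers of at most $W$ neurons each and an affine output. Put
$$
E(f;W,L)=\inf_{N\in\mathcal N_{W,L}}\|N-f\|_{L^1(\Omega)},\qquad e_L(f)=\sup\{e: E(f;W,L)=O(W^{-e})\}.
$$
We address two questions:

**(1)** What is the depth exponent $e_L(f)$ of a tame function?

**(2)** How fast can a tame function be learned by an estimator that is told neither its formula nor its structure?

For every $r$, a tame function is $C^r$ on each of finitely many cells, which suggests using the theory of piecewise smooth functions. That theory needs derivative bounds up to the boundary of each cell, and tameness does not provide them. They already fail for $\sqrt{x}$ and for the boundary of the cusp $|x_2|\le x_1^{3/2}$. We show that such singularities change the exponent in the first question by at most a factor of two and an additive constant. In the second question they do not change the exponent.

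### 1.1 Why should we study tame targets?

**Decision regions.** Any set described by finitely many polynomials, exponentials, restricted analytic functions and real quantifiers is tame. Projections and intersections of smooth regions usually have singular boundaries, but they remain tame.

**Learned optimization.** Networks are often trained to predict the minimizer of a parametric program. This map can jump or have infinite slope even when the program has polynomial data. It is nevertheless tame.

**Adaptation.** A known definable family has finite pseudo-dimension, so it can be learned at a nearly parametric rate. A general-purpose learner does not know the family. The class of all tame functions has infinite pseudo-dimension.

### 1.2 Contributions

- On a grid of mesh $1/M$, a tame function is described by $O(M^\eta)$ polynomial rules, for every $\eta>0$. The complexity of a single rule does not depend on the function (Theorem 1).
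- We determine $e_L(f)$ up to an absolute additive constant for functions with bounded gradient and arbitrary tame jumps. For general tame functions we determine it asymptotically within a factor of two (Theorems 2 and 3).
- We prove the learning rate $n^{-1+o(1)}$, give a polynomial-time estimator for each rate $n^{-1+\eta}$, and show that no fixed subpolynomial factor suffices (Theorems 4 and 5).

### 1.3 Related work

**Definable targets.** The closest work is that of Kinn and Petersen (2026). They obtain fast ReLU approximation and learning for definable sets whose cell descriptions satisfy an additional $C^m$ extension property. They also approximate certain piecewise smooth functions on such sets. Our results need no extension property, cover all bounded tame functions, and identify the dependence on depth. Bareilles et al. (2023) approximate tame functions by polynomials on regions cut out by hyperplanes. Our regions are cut out by polynomials, so they can follow curved singular sets to high order.

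**Smooth and piecewise smooth targets.** Rates under derivative bounds are given by Yarotsky (2017), Petersen and Voigtlaender (2018), Imaizumi and Fukumizu (2019), and Lu et al. (2021). The first two papers, and Safran and Shamir (2017), show that nonzero curvature limits the exponent to order $L$. The construction of Petersen and Voigtlaender matches their depth lower bound up to a logarithmic factor.

**Borrowed techniques.** Covering a set by polynomial patches is a standard use of smooth parametrization (Yomdin 2015). Locating a root through the roots of derivatives follows Jeřábek (2012). Lemma 1 is a variant of an argument of Goemans (see Radzik 1992).

Our networks use digit extraction (Bartlett, Maiorov and Meir 1998; Liang and Srikant 2017) and shifted grids (compare Lu et al. 2021). They expand products in bits, as threshold circuits do (Siu and Roychowdhury 1994). The efficient estimator is the specialists algorithm (Freund et al. 1997; Chernov and Vovk 2009).

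## 2 Preliminaries

### 2.1 Model class assumptions

An o-minimal structure assigns to each $\mathbb R^k$ a Boolean algebra of *definable* sets. These include the semialgebraic sets and are closed under products and projections. The definable subsets of $\mathbb R$ are the finite unions of points and intervals. We freely use smooth cell decomposition and dimension theory (van den Dries and Miller 1996).

A tame function is $C^1$ on an open set of full measure. It has *bounded gradient* if its gradient is bounded on that set. Lipschitz tame functions and indicators of tame sets are examples. A function is *polyhedral* if it agrees almost everywhere with a function that is affine on each chamber of a finite hyperplane arrangement.

We write $\|\cdot\|$ for the maximum norm, $t_+=\max(t,0)$, and
$$
\operatorname{osc}_h f(x)=\sup\{|f(x')-f(x)|:x'\in\Omega,\ \|x'-x\|\le h\}.
$$
Unless stated otherwise, constants may depend on $f,d,L$ and fixed exponents. They never depend on the width, the grid size or the sample size.

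### 2.2 Two results from tame geometry

**Fact 1 (Yomdin–Gromov parametrization; Pila and Wilkie 2006).** Let $Z$ be a bounded definable set of dimension at most $d$, and let $r\ge1$. Then $Z$ is the union of the images of finitely many $C^r$ maps on $(0,1)^d$ whose derivatives up to order $r$ are bounded. The number of maps and the derivative bounds are uniform over a uniformly bounded definable family.

**Fact 2 (Lipschitz cells; Kurdyka and Parusiński 2006; Fischer 2007).** Up to a null set, a bounded open definable set is a finite disjoint union of open cells. In suitable orthogonal coordinates, each cell has the form
$$
\{x:\varphi_i(x_{<i})<x_i<\psi_i(x_{<i}),\ i=1,\dots,d\},
$$
with Lipschitz definable $\varphi_i,\psi_i$. Any two points of a cell are joined inside it by a path whose length is at most a constant times their distance.

McShane's formula extends a Lipschitz definable function to the whole space and preserves both properties.

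## 3 Approximation by polynomial rules

Let $\Lambda_M=\{0,\dots,M\}^d$, where $M\ge2$ is an integer.

**Definition 1.** A *rule of order $D$* on $\Lambda_M$ consists of integer polynomials $q_0,\dots,q_D$ of degree at most $D$, with coefficients at most $M^{2D}$ in absolute value. Its *region* and *prediction* are
$$
A=\{z\in\Lambda_M:q_1(z)\ge0,\dots,q_D(z)\ge0\},\qquad p=q_0/M^D .
$$

**Theorem 1 (Few rules suffice).** *For every $d$ and $\eta\in(0,1]$ there is $D=D(d,\eta)$ with the following property. For every tame $f$ there is $C$ such that, for all $M\ge2$, the grid $\Lambda_M$ is covered by the regions of at most $CM^\eta$ rules $(A_j,p_j)$ of order $D$. Whenever $z\in A_j$, some $x'\in\Omega$ satisfies*
$$
\|x'-z/M\|\le M^{-2},\qquad |p_j(z)-f(x')|\le M^{-2}. \tag{1}
$$

Fact 1 approximates the graph of $f$ by few polynomial patches. These patches are parametric and may be nearly vertical. The main step is to convert them into polynomials of the input. We use a bounded number of Newton steps in which the derivative is replaced by a constant. On an integer grid, few such constants are needed. All proofs are in the appendix.

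## 4 The effect of depth

### 4.1 Upper bounds

**Theorem 2.** *Let $f$ be tame and $W\ge2$. The following bounds are attained by networks $N\in\mathcal N_{W,L}$ whose weights and biases are at most $W^C$ in absolute value.*

*(a) If $L\ge5$, then with $h=CW^{-(L-4)}$,*
$$
|N(x)-f(x)|\le h+\operatorname{osc}_h f(x)\quad\text{for all }x\in\Omega .
$$
*In particular $\|N-f\|_{L^1}=O(W^{-(L-4)})$. If $f$ is Hölder with exponent $\alpha\le1$, the uniform error is $O(W^{-\alpha(L-4)})$.*

*(b) If $L\ge7$ and $f$ has bounded gradient, then $\|N-f\|_{L^1}=O(W^{-2(L-6)})$.*

Nearly all layers are spent reading digits of the input. Once the digits are available, four layers evaluate the rules exactly, whatever their degree. Dimension and degree therefore affect only the constants. Part (b) doubles the exponent by adding a linear correction within each grid cell.

### 4.2 A matching lower bound

**Theorem 3.** *If a tame function $f$ is not polyhedral, there is $c=c(f)>0$ such that $E(f;W,L)\ge c(2W+1)^{-2L}$ for all $W$ and $L$.*

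The case of a nonzero Hessian is the known argument cited in Section 1.3. We add the case of a jump across a curved surface. Polyhedral functions must be excluded, since networks of fixed size approximate them arbitrarily well.

**Corollary 1.** *For tame, nonpolyhedral $f$ and $L\ge7$, in every dimension,*
$$
L-4\le e_L(f)\le 2L .
$$
*If $f$ has bounded gradient, then $2L-12\le e_L(f)\le2L$.*

## 5 Learning rates

We observe $n$ independent copies of $(X,Y)\in\Omega\times[0,1]$, where $X\sim\mu$ and $f(x)=\mathbb E[Y\mid X=x]$ is tame. The risk of an estimator is $R_n=\mathbb E\|\hat f-f\|_{L^2(\mu)}^2$.

**Assumption 1.** For some $\alpha\in(0,1]$, we have $\int\operatorname{osc}_hf\,d\mu=O(h^\alpha)$.

If $\mu$ has bounded density, this holds with $\alpha=1$ for every tame $f$ (Lemma 3). If $f$ is Hölder, it holds for every $\mu$.

### 5.1 Upper bounds

Let $\hat f_{W,L}$ be a least squares estimator over $\mathcal N_{W,L}$, with outputs clipped to $[0,1]$. We restrict its parameters to $[-e^W,e^W]$ so that a minimizer exists. The *validated estimator* fits all pairs $W,L\le n$ on half the sample and selects one on the other half.

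**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) For $L\ge5$, put $\lambda=1/(2+\alpha(L-4))$ and $W=\lceil n^\lambda\rceil$. Then $\hat f_{W,L}$ has risk $O(n^{-1+2\lambda}\log^2n)$.*

*(b) The validated estimator has risk $O(n^{-1+\eta})$ for every $\eta>0$.*

*(c) Given $d$, $\alpha$ and $\eta>0$, there is an estimator of risk $O(n^{-1+\eta})$ that uses polynomially many arithmetic operations and exponentials. The polynomial depends only on $d,\alpha,\eta$.*

The constants in Theorem 1, in the pointwise and $L^1$ bounds of Theorem 2(a), and in Theorem 4 are uniform over definable families. For Theorem 4, this requires Assumption 1 to hold uniformly.

**Corollary 2.** *Let $\mu$ have bounded density. Thresholding the validated estimator at $1/2$ learns any tame set from noiseless labels with misclassification probability at most $n^{-1+o(1)}$. The same bound holds in squared error for each coordinate of the solution of a definable parametric program, provided its minimizer is unique and lies in a unit cube.*

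For the first claim, a mistake at $x$ forces $(\hat f(x)-f(x))^2\ge1/4$. The second follows because such solution functions are definable (Jin et al. 2023, proof of Theorem 3).

### 5.2 Optimality

**Theorem 5.** *Let $1\le\omega(n)=n^{o(1)}$. There is an o-minimal structure with the following property. For every sequence of estimators, some definable $C^\infty$ function $f:[0,1]\to[1/4,3/4]$ satisfies*
$$
\limsup_{n\to\infty}\frac{nR_n}{\omega(n)}=\infty
$$
*when $X$ is uniform and $Y$ is conditionally Bernoulli.*

Thus every positive power of $n$ is an admissible overhead on the parametric rate, and no subpolynomial overhead is. This remains true when the learner knows the structure.

## 6 Conclusion

Definability alone gives ReLU networks an approximation exponent proportional to their depth, and it gives nearly parametric learning. These statements are asymptotic, and their constants can be large. We have not determined the additive constant in the depth exponent. For functions with unbounded gradient, the factor of two in Corollary 1 also remains open.

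# Appendix

## A Proofs for "Approximation by polynomial rules"

A set has *format* at most $T$ if it is a Boolean combination of sign conditions on at most $T$ real polynomials of degree at most $T$. The format of a function is that of its graph. By quantifier elimination, a formula of bounded length over the real field defines a set of bounded format, whatever its real parameters. Every subdivision below is given by such a formula.

**Lemma 1.** *Let $v$ be a real polynomial of degree at most $T$, and let $0<\delta\le1$. The nonzero values of $|v|$ on $\Lambda_M$ meet $O_{d,T}(\delta^{-1}\log M)$ of the intervals $[(1+\delta)^i,(1+\delta)^{i+1})$, $i\in\mathbb Z$.*

*Proof.* Let $m$ be the number of monomials of degree at most $T$. At a grid point, their values form an integer vector with entries at most $M^T$. By Cramer's rule, any $m+1$ such vectors satisfy a nontrivial integer relation with coefficients at most $K=m!M^{Tm}$ in absolute value. The corresponding values of $v$ satisfy the same relation.

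Hence there cannot be $m+1$ nonzero values, each larger in modulus than $mK$ times the next. The first term with a nonzero coefficient would outweigh all later ones. Choosing greedily from the largest value, we cover the nonzero values of $|v|$ by at most $m$ intervals of the form $[t/(mK),t]$. Each meets $O(\delta^{-1}\log M)$ of the stated intervals. ∎

**Lemma 2.** *Fix $d,T,R,\kappa\ge1$ and $\eta\in(0,1]$. Let $g:U\to[-R,R]$, with $U\subset\mathbb R^d$, have format at most $T$. Then $U\cap\Lambda_M$ is covered by $O(M^\eta)$ sets $V\subset U$ of bounded format. Each carries a real polynomial $p$ of bounded degree with $|p-g|\le M^{-\kappa}$ on $V\cap\Lambda_M$. All bounds depend only on the fixed quantities.*

*Proof.* For each $z\in U$, some polynomial $q$ in the description of the graph satisfies
$$
q(z,g(z))=0,\qquad q(z,\cdot)\not\equiv0 .
$$
Otherwise every sign would be constant for $y$ near $g(z)$, and $g$ would not be single-valued. After a bounded subdivision, we may assume that one $q$ works on all of $U$ and that $q(z,\cdot)$ has constant degree $k\ge1$.

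We use induction on $k$, for all values of the fixed quantities at once. Put $\varepsilon=M^{-\kappa}$ and $\delta=M^{-\eta/4}$. We may assume that $M$ is large, because for bounded $M$ we can use singletons and constants.

*Step 1: a reference point.* Consider the real zeros of those among $\partial_yq(z,\cdot)$ and $\partial_y^2q(z,\cdot)$ that are not identically zero. Let $\rho(z)$ be the minimum of $1$ and the distance from $g(z)$ to these zeros. If $\rho(z)<1$, let $\zeta(z)$ be the nearest zero, taking the smaller one in a tie. Otherwise let $\zeta(z)=0$. Then $|\zeta|\le R+1$ and $|g-\zeta|\le R\rho$.

On $\{\rho<1\}$, the function $\zeta$ has bounded format and is a root of a nonzero polynomial of degree less than $k$ in $y$. This set is empty if $k=1$. The induction hypothesis therefore gives $O(M^{\eta/4})$ pieces covering $U\cap\Lambda_M$, with polynomials $\hat\zeta$ such that
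$$
|\hat\zeta-\zeta|\le M^{-\kappa-2}\le\delta\varepsilon/2
$$
at their grid points. Where $\rho<\varepsilon/2$, we have $|\hat\zeta-g|\le\varepsilon$, and we are done there.

*Step 2: a starting value.* Subdivide the rest so that $\rho_0\le\rho<2\rho_0$ for a constant $\rho_0=2^i\varepsilon/2$, $i\ge0$. There are $O(\log M)$ choices. Subdivide again by the value of
$$
a=\lfloor(g-\zeta)/(\delta\rho_0)\rfloor ,
$$
which has $O(1/\delta)$ possibilities. The polynomial $y_0=\hat\zeta+a\delta\rho_0$ then satisfies $|y_0-g|\le2\delta\rho_0$ at the grid points of the piece.

*Step 3: a constant derivative.* Fix such a point $z$, and let $u=\partial_yq(z,\cdot)$. On $(g-\rho,g+\rho)$, the polynomial $u$ is monotone and has no zero. So $|u|\le|u(g)|$ on one half of this interval. Rescaling and using the equivalence of norms on polynomials of degree less than $k$, we obtain
$$
|u(y)/u(g)-1|\le C_k|y-g|/\rho\qquad\text{for }|y-g|\le\rho. \tag{2}
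$$

In particular, the polynomial $v(z)=\partial_yq(z,y_0(z))$ is nonzero at the grid points of the piece. By Lemma 1, a further subdivision into $O(\delta^{-1}\log M)$ pieces ensures that $v/c_0\in[1,1+\delta)$ for a constant $c_0\ne0$. Then (2) gives
$$
|u(y)/c_0-1|\le C'\delta\qquad\text{for }|y-g|\le2\delta\rho_0 .
$$

*Step 4: iteration.* Define polynomials $y_{i+1}(z)=y_i(z)-q(z,y_i(z))/c_0$. By the mean value theorem,
$$
|y_{i+1}-g|\le C'\delta\,|y_i-g| ,
$$
and the iterates stay in the required interval because $C'\delta\le1$. For $s=\lceil4\kappa/\eta\rceil$ and large $M$, this gives $|y_s-g|\le2\delta(C'\delta)^s\le\varepsilon$. The degree of $y_s$ is bounded.

The number of pieces is $O(M^{\eta/4}\delta^{-2}\log^2M)=O(M^\eta)$. ∎

### A.1 Proof of Theorem 1

Put $\varepsilon=M^{-2}$ and $r=\lceil4d/\eta\rceil$.

*Polynomial patches.* Apply Fact 1 to the graph of $f$. Divide each parameter cube into closed cubes $Q$ of side of order $\varepsilon^{1/r}$. On each $Q$, replace the parametrization by its Taylor polynomial $P=(P',P'')\in\mathbb R^d\times\mathbb R$ of degree $r-1$, with error at most $\varepsilon/8$.

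There are $O(\varepsilon^{-d/r})=O(M^{\eta/2})$ patches $P(Q)$. Each graph point is within $\varepsilon/8$ of a patch. Each point of a patch is within $\varepsilon/4$ of a graph point; the slack covers parameters on the boundary of the unit cube.

*Semialgebraic functions.* For each patch, define
$$
g(z)=\max\{P''(t):t\in Q,\ \|P'(t)-z/M\|\le\varepsilon/4\}
$$
on the set $U$ where the constraint is feasible. These sets cover $\Lambda_M$. We have $|g|\le2$, and the format of $g$ is bounded in terms of $d$ and $r$. For each $z\in U$, some $x'\in\Omega$ satisfies $\|x'-z/M\|\le\varepsilon/2$ and $|g(z)-f(x')|\le\varepsilon/4$.

Apply Lemma 2 with exponent $\eta/2$ and accuracy $M^{-4}\le\varepsilon/4$. Split each resulting set into boundedly many conjunctions of weak or strict polynomial inequalities. We obtain $O(M^\eta)$ pieces. Their degrees and numbers of inequalities are at most some $T=T(d,\eta)$.

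*Integer coefficients.* Let $m$ be the number of monomials of degree at most $T$. Suppose that one of the inequalities holds exactly on $S\subset\Lambda_M$. The linear system
$$
q(z)\ge0\ \ (z\in S),\qquad q(z)\le-1\ \ (z\in\Lambda_M\setminus S)
$$
in the coefficients of $q$ is feasible, since we can shift and scale the original polynomial. Its data are integers of size at most $M^T$. Apply Cramer's rule on a minimal face of the feasible set and clear the denominator. This gives an integer solution with entries of size at most $m!M^{Tm}$.

On the grid points of a piece, its predicting polynomial is bounded by $3$. By Cramer's rule again, the same values are taken by a polynomial whose coefficients have size at most $3\,m!M^{Tm}$. Rounding these coefficients to multiples of $M^{-D}$ changes the values by at most $mM^{T-D}$.

Since $M\ge2$, a large enough $D=D(d,\eta)$ makes this at most $\varepsilon/4$ and meets all the bounds in Definition 1. The three errors total at most $3\varepsilon/4$, which proves (1). ∎

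## B Proofs for "The effect of depth"

**Lemma 3.** *Every tame $f:\Omega\to[0,1]$ satisfies $\int_\Omega\operatorname{osc}_hf=O(h)$.*

*Proof.* We may assume $h\le1$. Let $Z$ be the boundary of $\{(x,y):x\in\Omega,\ -1\le y\le f(x)\}$. It is definable and has dimension at most $d$. By Fact 1 with $r=1$, it is covered by $O(h^{-d})$ balls of radius $h$. Its $h$-neighborhood therefore has volume $O(h)$.

If $\|x-x'\|\le h$ and $y$ lies strictly between $f(x)$ and $f(x')$, the segment from $(x,y)$ to $(x',y)$ meets $Z$. So the fiber of that neighborhood over $x$ has measure at least $\operatorname{osc}_hf(x)$. Integrate over $x$. ∎

Call a quantity *available* at a layer if it is an affine function of that layer's neurons. A bounded available quantity can be carried forward with one neuron per layer.

**Lemma 4 (Evaluating rules).** *Let $M=B^\ell$ with integers $B\ge2$ and $\ell\ge1$, and let $0<\theta\le1/4$. Let $J$ rules of order $D$ cover $\Lambda_M$, and let $F(z)$ be the prediction of the first rule whose region contains $z$. Call an input $y\in[0,1+1/M)^d$ good if every $My_i$ is at distance at least $\theta$ from $\mathbb Z$.*

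*Let $v\in[0,1]$ be available at layer $\ell+3$. There is a network with $\ell+4$ hidden layers, width $O(B+J\log^DM)$ and parameters of size $(M/\theta)^{O(1)}$, whose output*

1. *equals $vF(\lfloor My\rfloor)$ at good inputs;*
2. *vanishes when $v=0$;*
3. *is always at most $JM^{O(1)}$ in absolute value, independently of $\theta$.*

*Moreover, quantities $u_i\in[0,1]$ that equal $My_i-\lfloor My_i\rfloor$ at good inputs are available at layer $\ell$.*

*Proof.* Let $H(t)=(1+Mt/\theta)_+-(Mt/\theta)_+$. This ramp is $0$ for $t\le-\theta/M$ and $1$ for $t\ge0$. For each coordinate, the first $\ell$ layers compute
$$
u^{(0)}=y_i,\qquad u^{(k)}=Bu^{(k-1)}-\sum_{j=1}^BH(Bu^{(k-1)}-j).
$$
For $k\ge1$, these values always lie in $[0,1]$. At a good input, $B^ky_i$ is at distance at least $\theta/M$ from $\mathbb Z$ for every $k\le\ell$. By induction, the sum is then the digit $\lfloor Bu^{(k-1)}\rfloor\in\{0,\dots,B\}$, and $u^{(k)}$ is the fractional part of $B^ky_i$. Put $u_i=u^{(\ell)}$.

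If $\beta(j)$ is a fixed binary digit of $j$, then
$$
\sum_{j=1}^B(\beta(j)-\beta(j-1))\,H(Bu^{(k-1)}-j)
$$
always lies in $[0,1]$. At good inputs it equals the corresponding bit of the $k$-th digit. Thus $O(\log M)$ bits are available at layer $\ell$, and each coordinate of $z=\lfloor My\rfloor$ is an integer combination of them.

Layer $\ell+1$ computes
$$
\pi_S=\Big(1-\sum_{b\in S}(1-b)\Big)_+
$$
for every set $S$ of at most $D$ bits. At good inputs this is their product. Hence every polynomial in a rule is a linear combination of the $\pi_S$, with coefficients of size $M^{O(1)}$. Write $p_j=\sum_Sc_{j,S}\pi_S$.

Layers $\ell+2$ and $\ell+3$ compute $a_j=\big(1-\sum_{i=1}^D(-q_{j,i})_+\big)_+$. At good inputs the $q_{j,i}$ are integers, so $a_j=1_{A_j}(z)$. The output is
$$
\sum_{j,S}c_{j,S}\Big(v-(1-\pi_S)-(1-a_j)-\sum_{j'<j}a_{j'}\Big)_+ .
$$
All $\pi_S$ and $a_j$ lie in $[0,1]$, so each final neuron lies in $[0,v]$. This proves properties 2 and 3. At a good input, that neuron equals $v\pi_S$ if $j$ is the first applicable rule, and zero otherwise. This proves property 1. ∎

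### B.1 Proof of Theorem 2

In both parts we apply Theorem 1 with $M=B^\ell$ and $\eta=1/(2\ell)$. Then $J=O(\sqrt B)$, and Lemma 4 gives width $O(B)$. We use boundedly many such networks in parallel, so we can take $B$ proportional to $W$. Small values of $W$ are absorbed into the constants.

**(a)** Let $\ell=L-4$ and $\theta=1/(4(d+1))$. For $s=0,\dots,d$, define shifted inputs by $y^s_i=x_i+s/((d+1)M)$.

Let $\tau(t)=\operatorname{dist}(t,\mathbb Z)$. We have $\tau(Bt)=\tau(B\tau(t))$, and $t\mapsto\tau(Bt)$ has $O(B)$ affine pieces on $[0,2]$. So $\tau(My_i^s)$ is available at layer $\ell$, with width $O(B)$. Three more layers compute
$$
b_{s,i}=\big(2-\tau(My_i^s)/\theta\big)_+,\qquad g_s=\Big(1-\sum_ib_{s,i}\Big)_+,\qquad c_s=\Big(1-\sum_{s'\le s}g_{s'}\Big)_+ .
$$

Put $c_{-1}=1$ and $v_s=c_{s-1}-c_s\in[0,g_s]$. For each coordinate $i$, at most one shift has $\tau(My_i^s)<2\theta$. Since there are $d+1$ shifts, some $g_s$ equals $1$. Therefore $\sum_sv_s=1$. Also, $v_s>0$ implies that $y^s$ is good.

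Sum the networks of Lemma 4 for the pairs $(y^s,v_s)$. The output is a convex combination of values $F(z)$ with $\|z/M-x\|\le1/M$. By (1),
$$
|N(x)-f(x)|\le M^{-2}+\operatorname{osc}_{2/M}f(x).
$$
This proves the pointwise and Hölder bounds. Lemma 3 gives the $L^1$ bound.

**(b)** Let $\ell=L-6$.

*Lipschitz functions.* First let $\varphi$ be a Lipschitz tame function on a cube, which we rescale to $\Omega$. Its partial derivatives, set to zero where they do not exist, are bounded and definable. Apply Theorem 1 to $\varphi$ and to each $\partial_i\varphi$, after normalizing their ranges. Undo the normalization, and call the resulting functions on the grid $F_0,F_1,\dots,F_d$.

By Lemma 4 with $v=1$ and $v=u_i$, a network with $\ell+4$ hidden layers computes
$$
\hat\varphi(x)=F_0(z)+\sum_iF_i(z)\,(x_i-z_i/M),\qquad z=\lfloor Mx\rfloor,
$$
at good inputs. By (1),
$$
|F_0(z)-\varphi(z/M)|=O(M^{-2}),\qquad |F_i(z)-\partial_i\varphi(x)|\le O(M^{-2})+\operatorname{osc}_{2/M}\partial_i\varphi(x).
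$$

On the grid cell of $x$, the Lipschitz function $x'\mapsto\varphi(x')-\nabla\varphi(x)\cdot x'$ has $i$-th partial derivative bounded almost everywhere by $\operatorname{osc}_{2/M}\partial_i\varphi(x)$. Consequently, at good inputs,
$$
|\hat\varphi(x)-\varphi(x)|\le O(M^{-2})+\frac2M\sum_i\operatorname{osc}_{2/M}\partial_i\varphi(x).
$$
By Lemma 3, this integrates to $O(M^{-2})$.

The other inputs have measure at most $2d\theta$. There the error is at most $M^{C}$, with $C$ independent of $\theta$. Taking $\theta=M^{-C-2}$ gives $\|\hat\varphi-\varphi\|_{L^1}=O(M^{-2})$.

*Jumps.* Apply Fact 2 to the open set on which $f$ is $C^1$. On each cell $V$, the gradient bound and the path property show that $f$ is Lipschitz. Extend $f|_V$ to a Lipschitz definable function with values in $[0,1]$. Extend the boundary functions $\varphi_i,\psi_i$ as well.

In the coordinates of $V$, approximate these extensions on sufficiently large cubes by networks $\hat f,\hat\varphi_i,\hat\psi_i$ as above. The last two depend only on $x_{<i}$. Two more layers compute
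$$
\Big(\hat f_+-(\hat f-1)_+-M^2\sum_i\big[(\hat\varphi_i-x_i)_++(x_i-\hat\psi_i)_+\big]\Big)_+ .
$$
This equals $1_V$ times the clipped value of $\hat f$, except where
$$
|x_i-\varphi_i|\le|\hat\varphi_i-\varphi_i|+M^{-2}
$$
for some $i$, or where the same holds for $\psi_i$. Integrating first over $x_i$ shows that the exceptional set has measure $O(M^{-2})$. The output always lies in $[0,1]$. Summing over the cells gives total error $O(M^{-2})=O(W^{-2(L-6)})$. ∎

### B.2 Proof of Theorem 3

Let $N\in\mathcal N_{W,L}$ and $K=(2W+1)^L$. A segment, or a strictly convex planar arc, can be cut into at most $K$ subarcs such that $N$ is affine on the convex hull of each.

To see this, suppose that the preactivations of a layer are affine on the hull of an arc. Each of them vanishes identically or has at most two zeros on the arc. After we cut at these zeros, each has a constant weak sign on every subarc, and hence on its hull. The claim follows by induction over the layers.

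Take a $C^2$ cell decomposition for $f$.

*Case 1: the Hessian is nonzero somewhere on an open cell.* There are a direction and a small box aligned with it on which the second derivative in that direction has modulus at least some $\kappa>0$. On each parallel segment, $N$ has at most $K$ affine pieces. On a piece of length $\lambda$, the error $e=f-N$ satisfies
$$
|e(t)-2e(t+\lambda/3)+e(t+2\lambda/3)|\ge\kappa\lambda^2/9
$$
for $t$ in the first third. Thus $\int|e|\ge\kappa\lambda^3/54$ on that piece. By convexity of $\lambda^3$, the total error on the segment is at least $cK^{-2}$. Integrate over the segments.

*Case 2: $f$ is affine on every open cell.* Let $Z$ be the complement of the open cells in $(0,1)^d$. Outside a relatively closed definable set $Z_0$ of dimension at most $d-2$, the set $Z$ is a $C^2$ hypersurface. Near each point of $Z\setminus Z_0$, the function $f$ is given by one affine function on each side. Let $\Sigma$ be the set of these points at which the two affine functions are distinct. It is definable and open in $Z\setminus Z_0$.

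Suppose that $\Sigma$ is flat everywhere. Its finitely many components then lie in hyperplanes. Each chamber of their arrangement in the open cube stays connected after $Z_0$ is removed. On it, the affine function that represents $f$ almost everywhere is locally the same, and hence the same throughout. So $f$ is polyhedral, a contradiction.

Therefore $\Sigma$ has nonzero second fundamental form on a relatively open set. This set does not lie in a hyperplane, so at some point of it the two affine functions take different values. Near that point, in suitable orthogonal coordinates, $\Sigma$ is a graph $x_d=\varphi(x_{<d})$ with $\partial_1^2\varphi\ge\kappa>0$. The jump of $f$ across it has modulus at least some $\Delta>0$.

Fix $x_2,\dots,x_{d-1}$, and let $t=x_1$ range over an interval of small fixed length $a$. Put $\varepsilon=\kappa a^2/(100K^2)$, and cut the arc $t\mapsto(t,\varphi(t)-\varepsilon)$ as above. The subarcs of parameter length $\lambda\ge a/(2K)$ have total parameter length at least $a/2$.

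Over the middle half of such a subarc, the chord lies at least $3\kappa\lambda^2/32\ge2\varepsilon$ above the arc. Thus $N$ is affine on the vertical segment from $\varphi(t)-\varepsilon$ to $\varphi(t)+\varepsilon$.

On this segment, $f-N$ is affine on each half and jumps by at least $\Delta$ at the midpoint. One of its one-sided limits therefore has modulus at least $\Delta/2$, so its $L^1$ norm is at least $c\Delta\varepsilon$. Integrating over $t$ and the remaining coordinates gives error at least $c'K^{-2}$. ∎

## C Proofs for "Learning rates"

### C.1 Proof of Theorem 4

**(a)** Least squares over a $[0,1]$-valued class $\mathcal G$ of pseudo-dimension $P\ge1$ has risk at most
$$
2\inf_{g\in\mathcal G}\|g-f\|_{L^2(\mu)}^2+O(P\log n/n)
$$
(Györfi et al. 2002, Theorem 11.5). For fixed $d$ and $L$, our class has $P=O(W^2\log W)$ (Bartlett et al. 2019).

For large $W$, the class contains the clipped network of Theorem 2(a). Its pointwise error is at most $1$, so its squared error is $O(W^{-\alpha(L-4)})$ by Assumption 1. Substituting $W=\lceil n^\lambda\rceil$ proves the claim.

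**(b)** Selecting among $n^2$ bounded candidates on an independent half-sample gives risk at most twice that of the best candidate, plus $O(\log n/n)$ (Györfi et al. 2002, Theorem 7.1). Given $\eta$, choose $L$ with $2\lambda<\eta$. For large $n$, the corresponding estimator from (a) is one of the candidates.

**(c)** We may assume $\eta\le1$. Let $M=\lceil n^{1/\alpha}\rceil$ and $D=D(d,\alpha\eta/2)$. Let $\mathcal R$ be the set of all rules of order $D$, with predictions clipped to $[0,1]$. Its size is polynomial in $n$ and does not depend on $f$.

A rule $e$ is *awake* on $\Omega_e=\{x\in\Omega:\lfloor Mx\rfloor\in A_e\}$. There it predicts $p_e(\lfloor Mx\rfloor)$, which we abbreviate to $p_e(x)$. Start with weights $w_e=1$. In round $t$, let $f_t(x)$ be the weighted average of the predictions of the rules awake at $x$. Multiply the weight of each rule awake at $X_t$ by
$$
\exp\Big(\tfrac12\big[(f_t(X_t)-Y_t)^2-(p_e(X_t)-Y_t)^2\big]\Big).
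$$
Output $\hat f=n^{-1}\sum_tf_t$. Training and evaluation each take $O(n|\mathcal R|)$ operations.

For $y\in[0,1]$, the function $u\mapsto e^{-(u-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, the total weight never increases. Each final weight is therefore at most $|\mathcal R|$. Taking logarithms and then expectations gives, for every rule $e$,
$$
\sum_{t=1}^n\mathbb E\int_{\Omega_e}(f_t-f)^2\,d\mu\le2\log|\mathcal R|+n\int_{\Omega_e}(p_e-f)^2\,d\mu. \tag{3}
$$

Theorem 1 provides $O(n^{\eta/2})$ rules whose sets $\Omega_e$ cover $\Omega$. For each of them, $(p_e-f)^2\le M^{-2}+\operatorname{osc}_{2/M}f$ on $\Omega_e$. The last term of (3) is then $O(nM^{-\alpha})=O(1)$.

Summing (3) over these rules and using convexity gives $R_n=O(n^{-1+\eta/2}\log n)$. ∎

### C.2 Proof of Theorem 5

We use the following result of Rolin, Speissegger and Wilkie (2003, Theorem 1). Let $M_j=j!\,m_j$, where $(m_j)$ is nondecreasing and log-convex, $m_0=1$, and $\sum_jM_j/M_{j+1}=\infty$. Then one o-minimal structure defines the restrictions to $[-1,1]$ of all smooth functions satisfying $|f^{(j)}|\le A^{j+1}M_j$ on a neighborhood of $[-1,1]$, for all $j$ and some $A$.

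*Construction.* Put $s_1=1$ and $N_0=1$. Given $s_k$, choose an even $N_k\ge2N_{k-1}$ so large that
$$
N_k\ge k\,\omega(n_k),\qquad\text{where } n_k=4^kN_k^{2s_k}.
$$
This is possible because $\omega(n)=n^{o(1)}$. Then choose an integer $s_{k+1}>\max(s_k,e^{kN_k})$.

Let $a_k=2^{-k-2}N_k^{-s_k}$, so that $n_ka_k^2=1/16$. For signs $\sigma_i\in\{\pm1\}$, define
$$
f_\sigma(x)=\frac12+\sum_{k\ge1}a_k\sum_{N_k/2<i\le N_k}\sigma_i\cos(\pi ix).
$$
Its values lie in $[1/4,3/4]$.

*Definability.* Let $m_j=\max\{1,\sup_kN_k^{j+1-s_k}\}$. This is finite because $s_k\to\infty$. The sequence is nondecreasing and log-convex, and $m_0=1$. Termwise differentiation gives $|f_\sigma^{(j)}|\le\pi^jm_j$ on $\mathbb R$.

If $j+2\le s_{k+1}$, the terms with index greater than $k$ contribute at most $1$ to $m_{j+1}$. Hence $m_{j+1}\le N_km_j$ for these $j$, and
$$
\sum_j\frac{M_j}{M_{j+1}}\ge\frac1{N_k}\sum_{j=0}^{s_{k+1}-2}\frac1{j+1}\ge\frac{\log s_{k+1}}{N_k}\ge k .
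$$
Since $k$ is arbitrary, the series diverges. So all the $f_\sigma$ are definable on $[0,1]$ in one o-minimal structure.

*Risk.* We use Assouad's argument. Estimate $\sigma_i$ by the sign of the $i$-th cosine coefficient of $\hat f$. By orthogonality, a wrong sign in block $k$ contributes at least $a_k^2/2$ to the squared error.

Flipping one sign in block $k$ changes $f_\sigma$ by a function of squared $L^2$ norm $2a_k^2$. The Kullback–Leibler divergence between the two laws of $n_k$ samples is therefore at most
$$
\tfrac{16}{3}\cdot2a_k^2\,n_k=\tfrac23 .
$$
By Pinsker's inequality, when the signs are independent and uniform, each sign in block $k$ is estimated wrongly with probability at least $1/5$.

Let $r_k(\sigma)\in[0,1]$ be the expected fraction of wrong signs in block $k$ at sample size $n_k$. Then $\mathbb E_\sigma r_k\ge1/5$. By the reverse Fatou lemma, some fixed $\sigma$ has $\limsup_kr_k(\sigma)\ge1/5$. For this $\sigma$,
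$$
\frac{n_kR_{n_k}}{\omega(n_k)}\ge\frac{r_k(\sigma)N_k}{64\,\omega(n_k)}\ge\frac{k\,r_k(\sigma)}{64},
$$
which is unbounded. ∎
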